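# Self-Induced Momentum Begets Resonance: Federated SGD with a Fluctuating Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server that reuses the stale gradients of absent clients acquires a momentum whose coefficient is set by the number of participants. We ask what happens when this number varies between rounds, and find that the momentum resonates. Even with uniform sampling and identical quadratic losses, alternating between one and two participants makes training diverge at any fixed step size once the population is large. Among step sizes that depend on the cohort size alone, only those proportional to it are stable for all populations. More generally, training converges if the ratio of step size to cohort size grows at a rate below $e^2$ per epoch, and this constant is sharp. With $K$ clients, condition number $\kappa$ and cohorts between $N$ and $(1+\delta)N$, where $N\ll K$ and $\sqrt{N/K}\le\delta\le1$, the best constant step size needs $\Theta\big((K/N)(1+\delta^2\kappa)\big)$ rounds per digit of accuracy in the worst case. The proportional rule needs $O(K/N+\kappa)$.

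## 1. Introduction

In federated learning (FL), a server trains a model on data held by $K$ clients but hears from only a small cohort in each round [1]. A common remedy is to store the latest gradient of every client and step along the average of the stored gradients. Yang, Liu, Fu, Quek and Poor [2] observed that, with $N$ clients sampled per round, this acts in expectation as momentum with coefficient $1-N/K$, much as asynchrony does [3]. They also concluded that larger cohorts speed up training. In deployed systems, however, devices drop out and participation follows a daily cycle [4], so the momentum coefficient fluctuates. We ask what these fluctuations cost.

Existing guarantees leave a wide gap on this question. With one client per round the method is SAG. For $L$-smooth losses it needs $O(K+\kappa)$ rounds per digit at step size $1/(16L)$ [5], and it converges at constant step sizes below $1/(2L)$ [6]. These results keep both the cohort size and the step size fixed. Analyses through a staleness bound $\tau$ tolerate irregular participation [7, 8], but they use step sizes of order at most $1/(L\tau)$, with $\tau\gtrsim K/N$. Random batch sizes have been studied for SAGA [9, 10], whose unbiased direction carries no momentum. Closest in mechanism is the work of Banman et al. [11]. Through a differential equation and experiments, they show that a shifting data distribution can excite parametric resonance in SGD with explicit momentum. In our setting the objective is fixed, sampling is uniform, and no momentum is added.

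In this paper, we show that stability is governed by the ratio of step size to cohort size. Theorem 1 gives a sharp limit on how fast this ratio may grow, and extends the fast rate of SAG to adaptively chosen schedules that obey it. Theorem 2 shows that every periodic or random block profile with a nonconstant ratio resonates. The linear scaling rule, familiar as a tuning heuristic [12], thus becomes a necessary condition. Theorem 3 gives matching bounds for constant step sizes. It shows that steps of order $N/(KL)$ are unavoidable once cohorts fluctuate by a constant factor.

Our instability arguments draw on the classical theory of Hill's equation [13]. The two parts of Theorem 2 are in the spirit of the theorems of Borg [14] and Furstenberg [15], although the proofs use neither.

## 2. System Model

The server minimizes
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,$$
where unequal dataset sizes are absorbed into the local losses $f_k$. It runs the algorithm of [2] with full local batches and with a cohort size and step size that may vary.

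**Algorithm 1: Federated SGD with varying cohorts**

1. Initialize $w^0$, and set $g_k^{-1}=\nabla f_k(w^0)$ for all $k$.
2. For $t=0,1,2,\dots$:
   - Given $N_t\in\{1,\dots,K\}$ and $\eta_t>0$, draw a uniformly random set $S_t$ of $N_t$ clients.
   - Set $g_k^t=\nabla f_k(w^t)$ for $k\in S_t$, and $g_k^t=g_k^{t-1}$ otherwise.
   - Set $g^t=\frac1K\sum_k g_k^t$ and $w^{t+1}=w^t-\eta_tg^t$.

The *schedule* $(N_t,\eta_t)$ may depend on the past. We write $\mathbb E_t$ for expectation given the past and $(N_t,\eta_t)$, and put
$$p_t=N_t/K,\qquad \beta_t=1-p_t,\qquad F_t=f(w^t)-\min f.$$
An *epoch* consists of $K$ client contacts. The *decay rate* of the algorithm is $-\limsup_t t^{-1}\log\mathbb E F_t$, and the algorithm *diverges* if this is negative.

All our lower bounds use the *test problem with curvature $\lambda$*:
$$d=1,\qquad f_k(w)=\lambda w^2/2\ \text{ for all }k,\qquad w^0=1.$$
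Those stated in expectation use only conditional means, so they also hold with unbiased stochastic gradients.

## 3. Analysis

We first describe the update process, and then treat convergence, resonance and constant step sizes in turn.

### 3.1 Update Process

The following is a pathwise, time-varying form of [2, Lemma 1].

**Lemma 1.** *There are vectors $\xi^t$ with $\mathbb E_t\xi^t=0$ such that*
$$g^t=\beta_tg^{t-1}+p_t\big(\nabla f(w^t)+\xi^t\big).\tag{1}$$

*Proof.* Let $d_k=\nabla f_k(w^t)-g_k^{t-1}$, so that $g^t=g^{t-1}+\frac1K\sum_{k\in S_t}d_k$. Take
$$\xi^t=\frac1{N_t}\sum_{k\in S_t}d_k-\frac1K\sum_{k=1}^Kd_k.\qquad\square$$

On the test problem with a deterministic schedule, round $t$ therefore multiplies the mean of $(w^t,g^{t-1}/\lambda)$ by $A(p_t,\eta_t\lambda)$, where
$$A(p,h)=\begin{pmatrix}1-hp&-h(1-p)\\ p&1-p\end{pmatrix},\qquad \det A=1-p,\qquad \operatorname{tr}A=2-p-hp.\tag{2}$$

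**Lemma 2.** *Fix a deterministic schedule of period $P$, and let $r(\lambda)$ be the spectral radius of the product $\Pi$ of the matrices (2) over one period. For all but finitely many $\lambda$, the decay rate on the test problem is at most $-(2/P)\log r(\lambda)$.*

*Proof.* The initial vector is $v=(1,1)$. By induction, for $t\ge1$ the two coordinates of the mean are polynomials in $\lambda$ of degrees exactly $t$ and $t-1$. Hence $\det(v,\Pi v)$ is a nonzero polynomial. Outside its zeros, $v$ and $\Pi v$ form a basis, so $\limsup_n\|\Pi^nv\|^{1/n}=r(\lambda)$. Since $g^{t-1}=(w^{t-1}-w^t)/\eta_{t-1}$, we get $\limsup_t|\mathbb Ew^t|^{1/t}\ge r(\lambda)^{1/P}$. Finally, $\mathbb EF_t\ge\lambda(\mathbb Ew^t)^2/2$. $\square$

As $r$ is continuous, $r(\lambda)>1$ implies divergence at all but finitely many nearby curvatures.

### 3.2 Convergence Analysis

**Assumption 1.** *Each $f_k$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex, where $\kappa=L/\mu>1$.*

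**Definition 1.** *The epoch step at round $t$ is $M_t=\eta_t/p_t$, the total step size of an epoch run at the current settings.*

Let $\phi_k^t$ be the point at which $g_k^t$ was evaluated. As in incremental surrogate methods [16], the stored gradients define a minorant of $f$,
$$m_t(w)=\frac1K\sum_k\big[f_k(\phi_k^t)+\langle g_k^t,w-\phi_k^t\rangle\big],$$
whose slope is $g^t$. We measure staleness by $D_t=f(w^t)-m_{t-1}(w^t)\ge0$, and note that $D_0=0$. Within round $t$ we abbreviate
$$u=g^{t-1},\qquad \nabla=\nabla f(w^t),\qquad \bar d=\nabla-u,\qquad \bar g=\mathbb E_tg^t=u+p_t\bar d.$$

**Lemma 3.** *Under Assumption 1,*
$$\|\bar d\|^2+\mathbb E_t\|\xi^t\|^2\le2LD_t,\qquad F_t\le2D_t+\frac2\mu\|u\|^2.\tag{3}$$
*Let $\theta>0$ and $U_t=(1-\theta)F_t+\theta D_t$. If $b:=\eta_tL+2\theta\le1$ and $0<M\le M_t$, then*
$$\mathbb E_t\Big[U_{t+1}+\frac M2\|g^t\|^2\Big]\le U_t-(\theta-2\eta_tL)p_tD_t+Q,\tag{4}$$
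*where $Q=-\eta_t\langle\nabla,\bar g\rangle+\frac12(M+b\eta_t)\|\bar g\|^2$.*

*Proof.* Convexity and smoothness give [17, Theorem 2.1.5]
$$\|d_k\|^2\le2L\big[f_k(w^t)-f_k(\phi_k^{t-1})-\langle g_k^{t-1},w^t-\phi_k^{t-1}\rangle\big].$$
Also $\|\bar d\|^2+\mathbb E_t\|\xi^t\|^2=\mathbb E_t\|N_t^{-1}\sum_{k\in S_t}d_k\|^2\le K^{-1}\sum_k\|d_k\|^2$. This proves the first inequality in (3). At the minimizer $w^*$ we have $m_{t-1}(w^*)\le\min f$, so
$$F_t-D_t\le\langle u,w^t-w^*\rangle\le\|u\|\sqrt{2F_t/\mu}\le F_t/2+\|u\|^2/\mu,$$
which proves the second.

For (4), write $U_t=F_t+\theta\big(\min f-m_{t-1}(w^t)\big)$. Each client is refreshed with probability $p_t$, so $\mathbb E_tm_t(w^t)=m_{t-1}(w^t)+p_tD_t$. Moreover, $m_t(w^{t+1})=m_t(w^t)-\eta_t\|g^t\|^2$. Together with the smoothness of $f$, these give
$$\mathbb E_tU_{t+1}\le U_t-\theta p_tD_t-\eta_t\langle\nabla,\bar g\rangle+\frac{b\eta_t}2\mathbb E_t\|g^t\|^2.$$
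By (1) and (3), $\mathbb E_t\|g^t\|^2\le\|\bar g\|^2+2Lp_t^2D_t$. Since $(M+b\eta_t)p_t\le2\eta_t$, (4) follows. $\square$

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,2]$. Suppose that the schedule, which may be adaptive, satisfies $\eta_tL\le\varepsilon/20$ for all $t$ and*
$$M_t\le\big(1+(2-\varepsilon)p_t\big)M_{t-1}\qquad(t\ge1).\tag{5}$$
*Then for every $T$,*
$$\mathbb E\Big[F_T\exp\Big(\frac{\varepsilon}{130}\sum_{t<T}\min\{p_t,\eta_t\mu\}\Big)\Big]\le2KF_0.\tag{6}$$
*The constant $2$ in (5) is sharp. For every $c>2$ and all large $K$, there is a schedule with $M_t\le(1+cp_t)M_{t-1}$ and $\eta_tL=O_c(1/K)$ that diverges on a test problem with $\lambda\in[\mu,L]$.*

*Proof.* Take $\theta=\varepsilon/5$, so that $b\le\varepsilon/2\le1$ and $\theta-2\eta_tL\ge\varepsilon/10$. Set $M_{-1}=M_0$ and define
$$E_t=\tfrac12M_{t-1}\|g^{t-1}\|^2,\qquad V_t=U_t+E_t.$$
Apply (4) with $M=M_t$. Squaring $\bar g-p_t\nabla=\beta_tu$ gives
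$$Q=\frac{M_t}2\Big(\beta_t^2\|u\|^2-p_t^2\|\nabla\|^2+bp_t\|\bar g\|^2\Big).$$
By convexity, $\|\bar g\|^2\le\beta_t\|u\|^2+p_t\|\nabla\|^2$. Using $b\le1$ and then (5), we obtain
$$Q\le\frac{M_t}2(1-p_t)\big(1-(1-b)p_t\big)\|u\|^2\le e^{-(\varepsilon-b)p_t}E_t\le\Big(1-\frac{\varepsilon p_t}4\Big)E_t.$$
Hence $\mathbb E_tV_{t+1}\le V_t-\frac{\varepsilon p_t}{10}(D_t+E_t)$.

By (3) and $M_t\le3M_{t-1}$,
$$V_t\le3D_t+\Big(1+\frac{12}{\mu M_t}\Big)E_t\le13\max\Big\{1,\frac{p_t}{\eta_t\mu}\Big\}(D_t+E_t).$$
Thus $V_T\exp\big(\frac\varepsilon{130}\sum_{t<T}\min\{p_t,\eta_t\mu\}\big)$ is a supermartingale. Since $F_T\le\frac53V_T$ and $V_0\le(1+LM_0)F_0\le(1+K/10)F_0$, this proves (6).

For sharpness, let $z>0$ be the first eigenvalue of the Sturm–Liouville problem
$$(e^sx')'+ze^{(c+1)s}x=0,\qquad x(0)=x(1)=0,$$
with eigenfunction normalized by $x'(0)=1$. Take $N_t=1$ and $\eta_t=\frac z{LK}(1+c/K)^{t\bmod K}$. At $\lambda=L$, the matrices (2) agree, up to $O(K^{-2})$, with Euler steps of length $1/K$ for
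$$w'=-ze^{cs}x,\qquad x'=w-x,\qquad0\le s\le1.$$
Their product over a period therefore converges to the time-one map of this system. The pair $(w,x)=(x'+x,x)$ solves the system and goes from $(1,0)$ to $(w(1),0)$, so $w(1)$ is an eigenvalue of that map. Since
$$(w^2+ze^{cs}x^2)'=(c-2)ze^{cs}x^2,$$
we have $|w(1)|>1$. Thus $r(L)>1$ for large $K$, and Lemma 2 applies. $\square$

Three observations follow from Theorem 1.

(i) The epoch step may fall arbitrarily fast. At a fixed step size, this means that cohorts may grow abruptly but should shrink gradually.

(ii) If $N_t\le N_{\max}$, the rule $\eta_t=N_t/(10LN_{\max})$ satisfies the hypotheses with $\varepsilon=2$. It needs $O(K+\kappa N_{\max})$ client contacts per digit, even when an adversary who sees the iterates chooses the cohort sizes.

(iii) If no bound on $N_t$ is known, the rule $\eta_t=\min\{1/(20L),\,p_t(1+p_t)M_{t-1}\}$ satisfies the hypotheses with $\varepsilon=1$.

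### 3.3 Resonance Analysis

Fix a *profile* of positive integers $\nu_1,\dots,\nu_J$ and positive reals $a_1,\dots,a_J$. A *block of type $j$* consists of $B$ consecutive rounds with $N_t=\nu_jN$ and $\eta_t=a_j\eta$. On the test problem, put
$$p=N/K,\qquad\omega=B\sqrt{\eta\lambda p}.$$

**Theorem 2.** *Suppose that the ratios $a_j/\nu_j$ are not all equal. The constants $C,c>0$ and $\rho>1$ below depend only on the profile and $\omega$.*

*(a) Let the types repeat in the order $1,\dots,J$. There is an open set $\Omega\subset(0,\infty)$ of positive lower density, depending only on the profile, with the following property. If $\omega\in\Omega$ and $C\le B\le1/(Cp)$, then the algorithm diverges, and for all $n$,*
$$\mathbb P\Big(\max_{t\le nJB}|w^t|\ge c\rho^n\Big)\ge1-4ne^{-cB}.\tag{7}$$

*(b) Let the types be independent and uniform. If $\omega\sqrt{a_j\nu_j}\notin\pi\mathbb Z$ for all $j$, and $C\le B\le1/(Cp)$, then the algorithm diverges.*

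*Proof.* Let $s=\omega/(pB)$ and $z^t=(w^t,sg^{t-1}/\lambda)$. In a block of type $j$, Lemma 1 gives
$$z^{t+1}=\hat A_tz^t+\zeta^t,\qquad\hat A_t=I+\frac\omega BG_j+O(p+B^{-2}),\qquad G_j=\begin{pmatrix}0&-a_j\\ \nu_j&0\end{pmatrix},$$
where $\zeta^t=\frac{\omega\nu_j\xi^t}{B\lambda}(-\omega a_j/B,\,1)$ has conditional mean zero. Since the clients are identical, $\xi^t/\lambda$ is a difference of two averages of past iterates. Hence
$$\|\zeta^t\|\le O(1/B)\max_{i\le t}|w^i|.\tag{8}$$
With $\sigma_j=\sqrt{a_j\nu_j}$, the product of the $\hat A_t$ over the block is $R_j+O(pB+1/B)$, where
$$R_j=\exp(\omega G_j)=\cos(\omega\sigma_j)I+\frac{\sin(\omega\sigma_j)}{\sigma_j}G_j,\qquad\det R_j=1.$$
The error is $O(1/C)$. The second coordinate of $z^t$ is a multiple of $w^{t-1}-w^t$, with a factor bounded in $t$. Exponential growth of $\mathbb E\|z^t\|^2$ at the ends of blocks or periods therefore implies divergence.

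*Part (a): an expanding direction.* Let $\Pi=R_J\cdots R_1$ and $\Delta(\omega)=\operatorname{tr}\Pi$. This is a finite trigonometric sum with frequencies in $[-\sigma,\sigma]$, where $\sigma=\sum_j\sigma_j$. Bernstein's inequality states that every such sum satisfies $\sup_{\mathbb R}|\Delta'|\le\sigma\sup_{\mathbb R}|\Delta|$ [18, Chapter 11]. Expanding at zero gives
$$\Delta''(0)=\operatorname{tr}\Big[\Big(\sum_jG_j\Big)^2\Big]=-2\sum_ja_j\sum_j\nu_j.$$
Two applications of Bernstein's inequality yield
$$\sup_{\mathbb R}|\Delta|\ge\frac{2\sum_ja_j\sum_j\nu_j}{\big(\sum_j\sqrt{a_j\nu_j}\big)^2}>2.$$
The last step is the Cauchy–Schwarz inequality, which is strict because $a$ and $\nu$ are not proportional.

Since $\Delta$ is even and almost periodic, the open set $\{\omega>0:|\Delta(\omega)|>2\}$ has positive lower density. Let $\Omega$ be this set with the zeros of the entry $\Pi_{12}(\omega)$ removed. These zeros are isolated, because $\Pi_{12}$ is analytic and $\Pi_{12}'(0)=-\sum_ja_j\ne0$. For $\omega\in\Omega$, the matrix $\Pi$ has real eigenvalues $\rho_0$ and $1/\rho_0$ with $|\rho_0|>1$, and $(0,1)$ is not an eigenvector.

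*Part (a): the sampling noise.* Use the maximum norm in an eigenbasis of $\Pi$, and let $P=JB$. Let $y_n$ be the absolute value of the expanding coordinate of $z^{nP}$, and let $W_n=\max_{t\le nP}\|z^t\|$. As $C\to\infty$, we have $z^0/s\to(0,1)$. Thus $\|z^0\|\le\Lambda y_0$ for a constant $\Lambda\ge1$ that does not depend on $C$ once $C$ is large.

Let $\Phi_i$ be the product of the first $i$ matrices $\hat A_t$ of a period. These products and their inverses are bounded by a constant $C_1\ge1$. Fix $\rho\in(1,|\rho_0|)$, and choose $\gamma\in(0,\frac12]$ with
$$4\gamma C_1\Lambda\le\min\{|\rho_0|-\rho,\ \rho-1\}.$$
Take $C$ so large that $\|\Phi_P-\Pi\|\le\gamma$.

By (8), the running maximum of $\|z^t\|$ grows by at most a factor $1+O(1/B)$ per round. Hence $\|\zeta^t\|=O(W_n/B)$ for $nP\le t<(n+1)P$. Now
$$z^{nP+i}=\Phi_i\Big(z^{nP}+\sum_{l<i}\Phi_{l+1}^{-1}\zeta^{nP+l}\Big).$$
Apply the maximal Azuma inequality to both coordinates of the sum. With conditional probability at least $1-4e^{-cB}$,
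$$\|z^{nP+i}-\Phi_iz^{nP}\|\le\gamma W_n\quad\text{for all }i\le P.\tag{9}$$

We show by induction that, as long as (9) holds,
$$\|z^{nP}\|\le\Lambda y_n,\qquad W_n\le2C_1\Lambda y_n,\qquad y_n\ge\rho^ny_0.$$
These bounds hold at $n=0$. Given them at $n$, we have $\|z^{(n+1)P}-\Pi z^{nP}\|\le2\gamma W_n\le4\gamma C_1\Lambda y_n$. So $y_{n+1}\ge\rho y_n$, and the contracting coordinate has absolute value at most $(\Lambda+\rho-1)y_n\le\Lambda y_{n+1}$. Also
$$W_{n+1}\le\max\{W_n,\ C_1\Lambda y_n+\gamma W_n\}\le2C_1\Lambda y_n,$$
which completes the induction.

Since $y_0$ is at least a constant times $s$, while $\|z^t\|\le O(s)\max_{i\le t}|w^i|$, a union bound gives (7). The mean $\mathbb Ez^t$ obeys the same recursion with $\zeta^t=0$, so it satisfies (9) in every period and grows exponentially.

*Part (b).* Each $R_j$ is conjugate to a rotation other than $\pm I$. It therefore has no real eigenvector, and the only quadratic forms it preserves are the multiples of $\operatorname{diag}(\nu_j,a_j)$. Brouwer's theorem, applied to the positive semidefinite matrices of trace one, gives such a matrix $Y$ and a number $\rho_1>0$ with
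$$\frac1J\sum_jR_j^\top YR_j=\rho_1Y.$$
The kernel of $Y$ is invariant under every $R_j$, so $Y$ is positive definite.

Minkowski's determinant inequality says that $\sqrt{\det}$ is superadditive on positive definite $2\times2$ matrices, with equality only for proportional matrices. All the matrices $R_j^\top YR_j$ have determinant $\det Y$. Hence $\rho_1\ge1$, with equality only if they all equal $Y$. In that case $Y$ would be a multiple of every $\operatorname{diag}(\nu_j,a_j)$, contrary to the hypothesis. So $\rho_1>1$.

Fix $\rho\in(1,\rho_1)$. For large $C$, the exact block products $\hat R_j$ satisfy $\frac1J\sum_j\hat R_j^\top Y\hat R_j\succeq\rho Y$. Given the block types, the mean of $z^{nB}$ is the corresponding product applied to $z^0$. Jensen's inequality then gives $\mathbb E[(z^{nB})^\top Yz^{nB}]\ge\rho^n(z^0)^\top Yz^0$. $\square$

**Corollary 1.** *Fix $\mu<L$, a finite set $\mathcal N$ of cohort sizes, and a rule $\eta_t=\psi(N_t)$ with $0<\psi\le1/(10L)$. Then $\mathbb EF_t\to0$ for all $K\ge\max\mathcal N$, all cohort sequences in $\mathcal N$ and all problems satisfying Assumption 1 if and only if $\psi(N)/N$ is constant on $\mathcal N$.*

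*Proof.* Sufficiency is Theorem 1 with $\varepsilon=2$. For necessity, let the $\nu_j$ enumerate $\mathcal N$, and take $a_j=\psi(\nu_j)$ and $N=\eta=1$. Fix $\omega\in\Omega$, and set $B=\lceil\omega\sqrt{K/L}\rceil$ and $\lambda=\omega^2K/B^2$. For all large $K$, we have $\lambda\in[\mu,L]$ and $C\le B\le K/C$, so Theorem 2(a) applies. $\square$

By (7), the blow-up occurs on typical runs. By part (b), divergence in expectation needs neither a periodic schedule nor a tuned frequency. Taking all $\nu_j$ equal shows that cyclical step sizes destabilize ordinary SAG in the same way.

### 3.4 The Cost of a Constant Step Size

To quantify the effect of small fluctuations, we need an estimate that is uniform in their amplitude.

**Lemma 4.** *There is an absolute constant $C_0\ge9$ with the following property. Let $\delta\in(0,1]$, $p_1=p$ and $p_2=(1+\delta)p$, and suppose that*
$$C_0p/\delta^2\le h_0\le1/(C_0p).$$
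*Then $A(p_2,h)^nA(p_1,h)^n$ has spectral radius greater than one for some $h\in(h_0,9h_0)$ and some $n\ge1$.*

*Proof.* Here $o(1)$ refers to $C_0\to\infty$, uniformly in the other parameters and in $h\in[h_0,9h_0]$. The quantities $p/h$, $hp$ and $p$ are all $o(1)$.

Let $H_i$ be the traceless part of $A_i=A(p_i,h)$, and let $q=(1+h)^2/(4h)$, so that $qp_i=o(1)$. Direct calculation from (2) gives
$$\det H_i=hp_i(1-qp_i),\qquad\operatorname{tr}(H_1H_2)=-h\big[p_1(1-qp_2)+p_2(1-qp_1)\big].$$
The matrices $Z_i=H_i/\sqrt{\det H_i}$ therefore satisfy $Z_i^2=-I$ and $\operatorname{tr}(Z_1Z_2)=-(\chi+1/\chi)$, where
$$\chi=\sqrt{\frac{p_2(1-qp_1)}{p_1(1-qp_2)}}\ge\sqrt{1+\delta}.$$
We can write $\tilde A_i:=A_i/\sqrt{1-p_i}=\cos\varphi_i\,I+\sin\varphi_i\,Z_i$ with $\varphi_i\in(0,\pi)$. The trace in (2) gives
$$4\sin^2\frac{\varphi_i}2=\frac{hp_i-(1-\sqrt{1-p_i})^2}{\sqrt{1-p_i}},\qquad\text{so}\qquad\varphi_i=(1+o(1))\sqrt{hp_i}.$$

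Take $n=\big\lfloor\frac\pi2\big(\sqrt{h_0p_1}+\sqrt{h_0p_2}\big)^{-1}\big\rfloor$. As $h$ runs from $h_0$ to $9h_0$, the angle $n(\varphi_1+\varphi_2)$ runs from $\pi/2+o(1)$ to $3\pi/2+o(1)$. Choose $h$ where it equals $\pi$. Then $n\varphi_1=\pi/(1+\sqrt{1+\delta})+o(1)$ lies in $[\pi/3,2\pi/3]$, and
$$\operatorname{tr}(\tilde A_2^n\tilde A_1^n)=-2-(\chi+1/\chi-2)\sin^2(n\varphi_1)\le-2-\delta^2/12.$$
Here we used $\chi+1/\chi-2\ge(\log\chi)^2\ge\delta^2/9$.

This product has determinant one, so its spectral radius is at least $1+\delta/4$. Undoing the normalization multiplies the radius by at least $(1-p_2)^n\ge1-2np$. Since $np\le\sqrt{p/h_0}\le\delta/\sqrt{C_0}$, the result exceeds one for large $C_0$. $\square$

Fix integers $1\le N<N'\le K$, and put $p=N/K$ and $\delta=\min\{1,N'/N-1\}$. Let $\Gamma(\eta)$ be the infimum of the decay rate at constant step size $\eta$. The infimum is over all problems satisfying Assumption 1, all initial points, and all deterministic sequences $N_t\in[N,N']$.

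**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

*(a) If $\eta L\le\frac1{24}\min\{1,p/\delta^2\}$, then $\Gamma(\eta)\ge\frac1{24}\min\{p,\eta\mu\}$.*

*(b) If $p\le\min\{\delta^2,1/C\}$, $\kappa\ge C$ and $\eta L\ge Cp/\delta^2$, then $\Gamma(\eta)<0$.*

*(c) If $p\le\min\{\delta^2,1/C\}$ and $\kappa\ge2$, then, with absolute implied constants,*
$$\sup_{\eta>0}\Gamma(\eta)=\Theta\Big(\frac NK\cdot\frac1{1+\delta^2\kappa}\Big).$$

*Proof.* (a) Apply Lemma 3 with $\theta=1/3$ and $M=\eta K/N'$, and let $V_t=U_t+\frac M2\|g^{t-1}\|^2$. We have $\nabla=\bar g+\beta_t\bar d$ and $\|\bar g\|^2-\|u\|^2\le2p_t\langle\bar g,\bar d\rangle$. Therefore
$$Q-\frac M2\|u\|^2\le-\frac\eta2\|\bar g\|^2+\eta\Big(\frac{N_t}{N'}-\beta_t\Big)\langle\bar g,\bar d\rangle.$$
The factor in parentheses equals $p_t-(1-N_t/N')$, so its absolute value is at most $\max\{p_t,\delta\}$. By (3) and the bound on $\eta$,
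$$\eta\max\{p_t,\delta\}^2\|\bar d\|^2\le p_tD_t/12.$$
Young's inequality and $\|\bar g\|^2\ge\frac12\|u\|^2-p_t^2\|\bar d\|^2$ now give
$$Q-\frac M2\|u\|^2\le-\frac\eta4\|\bar g\|^2+\frac{p_tD_t}{12}\le-\frac\eta8\|u\|^2+\frac{5p_tD_t}{48}.$$
Since $\theta-2\eta L\ge1/4$, (4) yields $\mathbb E_tV_{t+1}\le V_t-\frac18(pD_t+\eta\|u\|^2)$. By (3),
$$V_t\le3D_t+\Big(\frac2\mu+\frac\eta{2p}\Big)\|u\|^2\le\frac{3(pD_t+\eta\|u\|^2)}{\min\{p,\eta\mu\}}.$$
As $F_t\le\frac32V_t$, part (a) follows.

(b) Take $C=C_0^2$. If $\eta Lp>4$, then $\operatorname{tr}A(p,\eta L)<-2$, so the schedule $N_t\equiv N$ diverges by Lemma 2.

Otherwise let $h_0=\min\{\eta L/9,\,1/(C_0p)\}$. Both terms are at least $C_0p/\delta^2$, so Lemma 4 applies. Also $\eta\mu\le\eta L/(4C_0)\le h_0$ and $9h_0\le\eta L$, so the resulting curvature $\lambda=h/\eta$ lies in $(\mu,L)$. Alternate $n$ rounds of size $N$ with $n$ rounds of size $\min\{N',2N\}$, and apply Lemma 2.

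(c) The lower bound is part (a) with $\eta=p/(24L\delta^2)$.

For the upper bound, we claim that $A(p,h)$ has spectral radius at least $1-\min\{p,4h\}$. Its determinant gives the bound $\sqrt{1-p}\ge1-p$. If $4h<p$, its characteristic polynomial takes the value $h(4h-p-2hp)<0$ at $1-2h$, so it has a larger real root. This proves the claim.

Lemma 2, with $N_t\equiv N$ and a suitable $\lambda\in(\mu,2\mu)$, now gives $\Gamma(\eta)\le4\min\{p,8\eta\mu\}$. If $\kappa<C$, the bound $4p$ suffices. If $\kappa\ge C$, part (b) lets us assume $\eta\mu<Cp/(\delta^2\kappa)$, and the result follows. $\square$

Two observations follow from Theorem 3.

(i) Extra participants can slow training. With $N_t\equiv1$, the algorithm needs $O(K+\kappa)$ rounds per digit. If a second client joins in some rounds, every constant step size either diverges or needs $\Omega(K\kappa)$ rounds per digit in the worst case. Doubling the step size in exactly those rounds restores $O(K+\kappa)$. The conclusion of [2] that larger cohorts help therefore depends on the cohort size being held fixed.

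(ii) For $\delta$ of order one, the largest stable constant step size is $\Theta(N/(KL))$. The inverse dependence on staleness in [7, 8] is thus necessary for constant steps under varying participation, even when all clients are identical and are sampled uniformly.

## 4. Conclusion

The momentum created by gradient reuse turns a fluctuating cohort size into a source of parametric resonance. We have determined the order of the resulting loss for constant step sizes. We have also shown that proportional scaling is the only rule based on the cohort size alone that avoids instability for all populations, and found the sharp rate at which the ratio of step size to cohort size may grow. Our convergence guarantees assume convex local losses and exact local gradients. Extending them to noisy gradients, multiple local steps and non-convex losses remains open.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

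[2] H. H. Yang, Z. Liu, Y. Fu, T. Q. S. Quek, and H. V. Poor, "Federated stochastic gradient descent begets self-induced momentum," arXiv, Feb. 2022.

[3] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," *Allerton*, 2016.

[4] K. Bonawitz et al., "Towards federated learning at scale: System design," *MLSys*, 2019.

[5] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, vol. 162, 2017.

[6] M. Morin and P. Giselsson, "Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods," arXiv:1903.09009.

[7] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," arXiv:2106.04159.

[8] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304.

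[9] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[10] X. Liu and C.-J. Hsieh, "Fast variance reduction method with stochastic batch size," arXiv:1808.02169.

[11] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," *ICLR*, 2022.

[12] P. Goyal et al., "Accurate, large minibatch SGD: Training ImageNet in 1 hour," arXiv:1706.02677.

[13] W. Magnus and S. Winkler, *Hill's Equation*, Interscience, 1966.

[14] G. Borg, "Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe," *Acta Math.*, vol. 78, 1946.

[15] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[16] J. Mairal, "Incremental majorization-minimization optimization with application to large-scale machine learning," *SIAM J. Optim.*, vol. 25, 2015.

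[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Springer, 2004.

[18] R. P. Boas, *Entire Functions*, Academic Press, 1954.
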